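# Minimax Rates for Multiclass Tucker Low-Rank Classification without Class Separation

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Tucker low-rank classification (TLC) model of Li, Mai and Zhang, the $K$ class means of an $M$-way Gaussian tensor share their loading matrices. The existing risk bound for this model covers two classes. We determine the minimax excess risk for $K\ge3$ when, as in that model, individual classes need not be separated. Suppose that the classes are balanced, the separable covariance is unknown but well conditioned, and every mode has dimension $p$, rank $r$, sparsity $s$ and signal strength at least $\eta$. If $r\ge2$, $s\ge2r$, $r\eta^2=O(1)$ and $n\ge C_0K\log K$, the rate is the minimum of one and
$$\sqrt{Kr^M/n}+\sqrt r\,\omega(s/n)+\omega\{s\log(ep/s)/n\},\qquad \omega(x)=\min(\sqrt x,\;x/\eta).$$
Thus the core is learned at the rate $n^{-1/2}$, while the loadings are eventually learned at the rate $n^{-1}$. We also show that the binary bound for TLC fails for every classifier with three classes, and that class-specific loadings must be paid for at the slow rate, however strong the signal.

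*Key words and phrases:* Dimension reduction; Discriminant analysis; Minimax lower bound; Multiclass classification; Tucker decomposition.

## 1. Introduction

Classifiers for tensor data often compress each mode of the predictor and then apply a linear rule to the small tensor that remains. The TLC model of Li, Mai and Zhang (henceforth LMZ) makes this strategy optimal at the population level. For two classes and three modes, LMZ bound the excess risk of their classifier by a multiple of
$$\frac{(s^3\vee srp)\log p}{n\eta^2},\tag{1.1}$$
under conditions that include $n\eta^2\gtrsim p^{5/2}$. They suggest that more classes can be treated in the same way, and they ask how class-specific loadings would affect accuracy.

A new difficulty appears with the third class. The signal strength $\eta$ is computed from all the means together, so it can be large while two classes nearly coincide. Such a pair makes the risk sensitive to first-order estimation errors. One might therefore expect a rate equal to the square root of the number of parameters divided by $n$.

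We show that this expectation is correct for class-specific loadings and a fixed number of classes, but wrong for common loadings. Tilting a common subspace through a small angle changes the geometry of the projected means only to second order. This remains true however close the classes are. We turn this observation into upper and lower bounds that match in $n,K,p,s,r$ and $\eta$, with no logarithmic gap, under the conditions in the abstract. When $n\eta^2\ge s\log(ep/s)$, the rate is the minimum of one and
$$\sqrt{\frac{Kr^M}{n}}+\frac{s\{\sqrt r+\log(ep/s)\}}{n\eta}.$$
The loadings have about $sr$ free parameters, yet they contribute only $s\sqrt r$.

Three lines of work are closely related. First, Chen, Han and Li (2024a,b) obtain minimax rates for binary tensor discriminant analysis under Tucker and CP structure. Cai and Zhang (2019) and Bing and Wegkamp (2023) prove binary lower bounds for sparse and latent-factor vector models. With two classes, the signal strength itself keeps the classes apart.

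Second, Bing, Li and Wegkamp (2024) study multiclass reduced-rank discriminant analysis, and theirs is the closest result to ours. Their fast rates require all pairwise Mahalanobis distances to be comparable. Their bound without this requirement is linear in the estimation error. It leads to the order $\sqrt{r(K+p)/n}$, up to logarithms, for $p$-dimensional vectors. In multinomial logistic regression, Abramovich, Grinshtein and Levy (2021) likewise obtain square-root rates and improve them under a margin condition. We obtain a fast rate for the high-dimensional part of the problem without separation or a margin condition.

Third, Zhang and Xia (2018) and Zhang and Han (2019) give optimal rates for dense and sparse tensor SVD. We will see that the natural reduction from classification to Frobenius estimation error can lose a factor $\sqrt r$. Our estimator instead controls the error in every subset of the loading directions.

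## 2. Notation and Preliminaries

We follow the tensor notation of Kolda and Bader (2009). The mode-$m$ matricization is $T_{(m)}$, the mode-$m$ product is $\times_m$, the outer product is $\circ$, and $[\![T;Q_1,\dots,Q_M]\!]=T\times_1Q_1\cdots\times_MQ_M$. We write $X\sim\mathrm{TN}(\mu,\Sigma_1,\dots,\Sigma_M)$ if $\mathrm{vec}(X)$ is normal with mean $\mathrm{vec}(\mu)$ and covariance $\otimes_m\Sigma_m=\Sigma_M\otimes\cdots\otimes\Sigma_1$.

The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The $r$th largest eigenvalue is $\lambda_r$, and $P_{\mathcal W}$ is the orthogonal projection onto $\mathcal W$. A subspace of $\mathbb R^p$ is *$s$-sparse* if all its vectors are supported on one set of at most $s$ coordinates.

We fix $M\ge2$ and $\kappa\ge1$. Unless stated otherwise, constants depend only on $M$ and $\kappa$, including those in $\lesssim$, $\asymp$ and $O(\cdot)$. For matrices, $O(\cdot)$ refers to the spectral norm. Put
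$$L=\log(ep/s),\qquad h=sL+Kr^M,\qquad \omega(x)=\min(\sqrt x,\;x/\eta),$$
with $\omega(x)=\sqrt x$ when $\eta=0$.

## 3. The Model

### 3.1 Common and Heterogeneous Loadings

We observe $n$ independent copies of $(Y,X)$, where $X\in\mathbb R^{p\times\cdots\times p}$ and
$$\Pr(Y=k)=\pi_k,\qquad X\mid(Y=k)\sim\mathrm{TN}(\mu_k,\Sigma_1,\dots,\Sigma_M).$$
Let $\bar\mu=\sum_k\pi_k\mu_k$ and $\Gamma_m=\sum_k\pi_k(\mu_k-\bar\mu)_{(m)}(\mu_k-\bar\mu)_{(m)}^T$. For $1\le r\le s\le p$ and $\eta\ge0$, let $\Theta(r,s,\eta)$ consist of the parameters $\theta$ satisfying the following conditions.

- **(A1)** $\pi_k\ge1/(\kappa K)$ for every $k$.
- **(A2)** The matrices $\Sigma_m$ have equal traces and eigenvalues in $[1/\kappa,\kappa]$.
- **(A3)** $\mu_k-\bar\mu=[\![\mathcal G_k;\Sigma_1D_1,\dots,\Sigma_MD_M]\!]$, where $D_m\in\mathbb R^{p\times r}$ has at most $s$ nonzero rows and $D_m^T\Sigma_mD_m=I_r$.
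- **(A4)** $\lambda_r(\Gamma_m)\ge\eta^2$ for every $m$.

This is the sparse TLC model. The equal traces and the normalization of $D_m$ only select a convenient parametrization. For fixed $K$, the signal strength in (A4) agrees with that of LMZ up to constants. Their Condition (C5) bounds the mean differences and hence forces $r\eta^2=O(1)$. We place no upper bound on the means.

The heterogeneous model $\Theta_{\rm het}(r,s,\eta)$ is defined in the same way, except that $D_m$ in (A3) may depend on $k$.

### 3.2 The Bayes Rule and Excess Risk

Under (A3), the discriminant coefficients are $B_k=[\![\mathcal G_k-\mathcal G_1;D_1,\dots,D_M]\!]$. The Bayes rule therefore depends on $X$ only through $[\![X-\bar\mu;D_1^T,\dots,D_M^T]\!]$. In class $k$, this tensor has mean $\mathcal G_k$ and independent entries of unit variance.

Set $\Omega_m=\sum_k\pi_k\mathcal G_{k(m)}\mathcal G_{k(m)}^T$. Since $\Gamma_m=\Sigma_mD_m\Omega_mD_m^T\Sigma_m$ and $\|\Sigma_mD_m\|^2\le\kappa$, we have
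$$\Omega_m\succeq(\eta^2/\kappa)I_r.\tag{3.1}$$
For a classifier $\widehat C$, let $\mathcal E_\theta(\widehat C)$ be its misclassification probability given the training data, minus the Bayes error.

## 4. Estimation Procedure

We divide the sample into three folds of size $N=\lfloor n/3\rfloor$. Two are used for the loadings and one for the core. If a class is absent from some fold, the classifier returns class 1. The procedure uses $r$, $s$ and $\kappa$, but not $\eta$.

### 4.1 Sample Moments

Within a fold, let $n_k$ and $\widehat\mu_k$ be the class sizes and averages, and let $\widehat\mu$ be the overall average. Let $\widehat T$ be the $(M+1)$-way tensor with $k$th slice $\sqrt{n_k}(\widehat\mu_k-\widehat\mu)$. As in LMZ, put
$$S_m=\frac1{(N-K)p^{M-1}}\sum_i(X_i-\widehat\mu_{Y_i})_{(m)}(X_i-\widehat\mu_{Y_i})_{(m)}^T.$$
Given the labels, its mean is $F(\Sigma_m)$, where $F(\Sigma)=\{\mathrm{tr}(\Sigma)/p\}^{M-1}\Sigma$.

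### 4.2 The Minimum Distance Estimator of $\{D_m\}_{m=1}^M$

A *pilot* is a tuple $\mathcal V=(\mathcal V_1,\dots,\mathcal V_M)$ of subspaces of $\mathbb R^p$, each of dimension at most $r$. It defines the seminorm
$$\|T\|_{\mathcal V}=\max_{0\le l\le r}\ \sup_{Q_1,\dots,Q_M}\frac{\|[\![T;Q_1,\dots,Q_M,I_K]\!]\|_F}{\sqrt{sl+h}}.$$
Here each $Q_m$ is either $P_{\mathcal V_m}$ or the projection onto a $2s$-sparse subspace of dimension at most $l$. One *pass* minimizes
$$\big\|\widehat T-[\![\mathcal G';\Sigma_1'D_1',\dots,\Sigma_M'D_M',I_K]\!]\big\|_{\mathcal V}+\sqrt n\max_m\|S_m-F(\Sigma_m')\|.\tag{4.1}$$
The core $\mathcal G'\in\mathbb R^{r\times\cdots\times r\times K}$ is arbitrary, and $(\Sigma'_m,D'_m)$ obey the constraints in (A2) and (A3). To ensure existence and measurability, we take the first member of a fixed dense sequence whose objective is within one of the infimum.

The first pass uses the first fold and $\mathcal V_m=\{0\}$. The column spaces of its estimated loadings form the pilot for the second pass, which uses the second fold. Denote the final output by $(\widehat\Sigma_m,\widehat D_m)$.

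Minimizing a distance defined by a family of tests is a classical idea (Yatracos, 1985). Compressing modes with earlier estimates is borrowed from higher-order orthogonal iteration (De Lathauwer, De Moor and Vandewalle, 2000).

### 4.3 The Refitted Classifier

Let $\xi(X)=\mathrm{vec}[\![X;\widehat D_1^T,\dots,\widehat D_M^T]\!]$. From the third fold, compute the class proportions $\widehat\pi_k$ and the class averages $\widehat\nu_k$ of $\xi$. The classifier is
$$\widehat C(X)=\arg\max_k\big\{\log\widehat\pi_k-\tfrac12\|\xi(X)-\widehat\nu_k\|^2\big\}.\tag{4.2}$$

## 5. Theory

Theorem 1 gives the lower bound and Theorem 2 attains it. Theorem 3 treats heterogeneous loadings, and Theorem 4 applies the refitting step to other estimators. Define
$$\psi=1\wedge\Big\{\sqrt{Kr^M/n}+\sqrt r\,\omega(s/n)+\omega(sL/n)\Big\}.$$

**Theorem 1.** *Suppose that $K\ge3$, $r\ge2$, $2r\le s\le p$ and $r\eta^2\le\kappa$. There is a constant $c>0$ such that, for every $n$,*
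$$\inf_{\widehat C}\ \sup_{\theta\in\Theta(r,s,\eta)}\Pr{}_\theta\{\mathcal E_\theta(\widehat C)\ge c\psi\}\ge c.$$
*This holds even if it is known that $\Sigma_m=I_p$, $\pi_k=1/K$ and $\bar\mu=0$.*

**Theorem 2.** *Suppose that $K\ge2$, $1\le r\le s\le p$, $\eta\ge0$ and $n\ge C_0K\log K$ for a sufficiently large constant $C_0$. The classifier of Section 4 satisfies*
$$\sup_{\theta\in\Theta(r,s,\eta)}E_\theta\,\mathcal E_\theta(\widehat C)\lesssim\psi.$$

Under the conditions of both theorems, the minimax expected excess risk is of order $\psi$. Its first term is unavoidable even when the loadings are known. The other two are the prices of estimating the loading directions and locating their supports. The dimension $p$ enters only through $L$, and no lower bound on $n\eta^2$ is needed. For bounded $K$, the means used to prove Theorem 1 are bounded, as LMZ require.

The slow term already appears in the smallest case.

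**Example 1.** Let $M=K=3$, $r=s=1$, $p\ge2$, $\Sigma_m=I_p$ and $\pi_k=1/3$. For an unknown sign $\sigma$ and $\gamma^2=(\log2)/(32n)$, let
$$(\mu_1,\mu_2,\mu_3)=(20+\sigma\gamma,\ 20-\sigma\gamma,\ -40)\;e_1\circ e_1\circ e_1.$$
The signal strength is of order one. The covariances are diagonal and $D_m=e_1$, so Conditions (C1)–(C5) of LMZ hold once $n\ge Cp^{5/2}$. Then (1.1) is $O(n^{-3/5}\log n)$. By Lemma S2 below, however, every classifier has excess risk at least $cn^{-1/2}$ with probability at least $c$ under one of the two signs. Hence the rate (1.1) does not extend to three classes.

**Theorem 3.** *Suppose that $K\ge3$, $r\ge1$ and $2r\le s\le p$. Put $\psi_{\rm het}=1\wedge\sqrt{K(r^M+sr+sL)/n}$. There is a constant $c>0$ such that, for every $n$ and every $\eta\ge0$,*
$$\inf_{\widehat C}\ \sup_{\theta\in\Theta_{\rm het}(r,s,\eta)}\Pr{}_\theta\{\mathcal E_\theta(\widehat C)\ge c\psi_{\rm het}\}\ge c.$$
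*For fixed $K$, the minimax expected excess risk is of order $\psi_{\rm het}$, with the upper constant depending also on $K$.*

To compare the models, fix $K\ge3$ and $r\ge2$, and let $s\ge2r$ and $\eta\asymp1$. A small excess risk $\varepsilon$ requires a sample size of order $\varepsilon^{-2}+sL\varepsilon^{-1}$ with common loadings, and of order $sL\varepsilon^{-2}$ with heterogeneous loadings. The two models have the same number of parameters up to a constant, so parameter counting cannot explain this gap.

**Theorem 4.** *Let $\theta\in\Theta(r,s,\eta)$ and $n\ge C_0K\log K$. Let $\widehat\Sigma_m$ and $\widehat B_k=[\![\widehat\Phi_k;\widehat D_1,\dots,\widehat D_M]\!]$ be any estimates independent of the third fold. Assume that $\widehat\Sigma_m$ has eigenvalues in $[1/\kappa,\kappa]$ and that $\widehat D_m^T\widehat\Sigma_m\widehat D_m=I_r$. Conditionally on these estimates, (4.2) satisfies*
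$$E\,\mathcal E_\theta(\widehat C)\lesssim\sqrt{\frac{Kr^M}n}+r^{M/2}\max_m\|\widehat\Sigma_m-\Sigma_m\|+\omega\Big(\sum_{k\ge2}\pi_k\|\widehat B_k-B_k\|_F^2\Big).$$

Thus the quadratic dependence on estimation error is also available to practical methods, including the penalized estimator of LMZ, after normalization and refitting. A squared error of order $sr/n$ contributes $\omega(sr/n)$ to this bound. That can exceed the optimal term $\sqrt r\,\omega(s/n)$ by a factor $\sqrt r$, which is why Section 4 uses two passes.

## 6. Discussion

Common loadings confine the effect of nearly coincident classes to the core, once the signal is strong enough to locate the loading spaces. This gives a minimax answer to the question of LMZ about heterogeneous loadings.

Several questions remain. Minimizing (4.1) involves a search over supports, and we do not claim that $\psi$ is attainable in polynomial time. Computational barriers are already known for tensor SVD under a hardness hypothesis (Zhang and Xia, 2018). Theorem 2 remains valid when $r=1$, $s<2r$ or $r\eta^2\to\infty$, but we do not claim that its loading terms are sharp there. We have also restricted attention to modes of equal size.

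## Supplementary Materials

### S1. Proofs of Theorems 1 and 3

We combine a two-point inequality for the excess risk with Fano's method. This approach to binary Gaussian problems appears in Azizyan, Singh and Wasserman (2013) and Cai and Zhang (2019). Here we apply it to many pairs of classes at once.

Take $\Sigma_m=I_p$ with $p\ge2$, $\pi_k=1/K$, and $J=\lfloor(K-1)/2\rfloor\ge K/4$. Fix a tensor $a$ with $\|a\|_F=1$, and numbers $\rho\ge1$, $H\ge20\rho$ and $0<\epsilon\le\rho$. A *configuration* $\Delta=(\Delta_1,\dots,\Delta_J)$, with $\|\Delta_j\|_F=\epsilon$, defines the means
$$\mu_{2j-1}=Hja+\Delta_j,\qquad \mu_{2j}=Hja-\Delta_j,\qquad \mu_k=-H\frac{J(J+1)}{K-2J}\,a\quad(k>2J).$$
Then $\bar\mu=0$, and each class is centred at a nonzero integer multiple of $Ha$. Write $d^2(\Delta,\Delta')=J^{-1}\sum_j\|\Delta_j-\Delta'_j\|_F^2$.

**Lemma S1.** *Every rule $C$ satisfies $\mathcal E_\Delta(C)+\mathcal E_{\Delta'}(C)\ge ce^{-\rho^2/2}d^2(\Delta,\Delta')/\epsilon$.*

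*Proof.* Identify tensors with vectors. Let $f_k$ and $f'_k$ be the class densities multiplied by $1/K$. The left side is at least $\int\Psi$, where
$$\Psi=\max_kf_k+\max_kf_k'-\max_k(f_k+f_k')\ge0.$$
Fix $j$ and write $x=Hja+z$. Decompose $z=z_1+z_2$, where $z_1$ lies in a two-dimensional subspace containing $\Delta_j,\Delta_j'$ and $z_2$ is orthogonal to it. With $\varphi$ the standard normal density, a class with mean $Hja+v$ has weighted density
$$K^{-1}\varphi(z)\exp\{\langle z,v\rangle-\|v\|^2/2\}.$$
A class whose centre is $i\ne0$ steps from pair $j$ has $\|v\|\ge19\rho|i|$. The two configurations give at most four such vectors for each $i$.

Let $O_j$ be the set where $\|z_1\|\le1$ and $\langle z_2,v\rangle\le\|v\|^2/4$ for all these vectors. The constraints on $z_2$ have Gaussian probability at least $1-8\sum_{i\ge1}e^{-11i^2}\ge1/2$. On $O_j$, the exponents of pair $j$ are at least $-3\rho^2/2$. All other exponents are at most $\|v\|-\|v\|^2/4<-3\rho^2/2$. Pair $j$ therefore dominates under both configurations, and the sets $O_j$ are disjoint.

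On $O_j$, it follows that $\Psi=\min(|t|,|t'|)1\{tt'<0\}$, where
$$t=f_{2j-1}-f_{2j}=2K^{-1}\varphi(z)e^{-\epsilon^2/2}\sinh\langle z_1,\Delta_j\rangle$$
and $t'$ is defined likewise. Let $\vartheta$ be the angle between $\Delta_j$ and $\Delta_j'$. Using $|\sinh u|\ge|u|$ and polar coordinates for $z_1$ gives
$$\int_{O_j}\Psi\gtrsim\frac{e^{-\rho^2/2}\epsilon}K\int_0^{\vartheta/2}\sin u\,du\gtrsim\frac{e^{-\rho^2/2}\|\Delta_j-\Delta_j'\|^2}{K\epsilon}.$$
Summing over $j$ proves the lemma. $\square$

**Lemma S2.** *Consider $\ell\ge2$ configurations with the same $a,H,\epsilon$. Put $\gamma^2=1\wedge(\log\ell)/(32n)$, and suppose that $\gamma^2/32\le d^2\le4\gamma^2$ for every distinct pair. For any classifier, one of these configurations satisfies $\Pr\{\mathcal E(\widehat C)\ge ce^{-\rho^2/2}\gamma^2/\epsilon\}\ge c$.*

*Proof.* The Kullback–Leibler divergence between two sample laws is $nJd^2/K\le(\log\ell)/16$. Under this bound, every test among $\ell\ge2$ laws has maximal error probability bounded below by an absolute positive constant (Tsybakov, 2009, Theorems 2.2 and 2.5). Apply this to the test that minimizes $\mathcal E_\Delta(\widehat C)$ over the family. Whenever it errs, Lemma S1 gives the stated excess risk. $\square$

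We use the Gilbert–Varshamov bound in the following form. Over an alphabet of size $b\ge2$, there is a code of length $l$ with pairwise Hamming distances greater than $l/8$ and log-cardinality at least $0.3\,l\log b$. This follows by greedy selection, because a ball of radius $l/8$ has at most $(8eb)^{l/8}$ words.

For $q\ge1$ and $2r\le s\le p$, it yields a set $\mathcal U_q$ of $p\times q$ matrices such that:

- each has Frobenius norm one and at most $s-r$ nonzero rows, all outside the first $r$;
- distinct members have Frobenius distance at least $1/2$;
- $\log|\mathcal U_q|\gtrsim s(q+L)$.

Indeed, normalized sign matrices on rows $r+1,\dots,s$ give log-cardinality at least a multiple of $sq$. Alternatively, form $s-r$ disjoint blocks of $\lfloor(p-r)/(s-r)\rfloor\ge\lfloor p/s\rfloor$ rows outside the first $r$. Place one entry $\pm(s-r)^{-1/2}$ in each block of the first column. Coding the positions and signs gives a multiple of $sL$. Take the larger family.

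In the constructions below, $0\le q<r$,
$$a=(r-q)^{-1/2}\sum_{i\le r-q}e_i^{\circ M},\qquad\rho=1+2\sqrt q\,\eta,\qquad H=20(1+2\sqrt r\,\eta),$$
and $\gamma$ is determined from the size of the family as in Lemma S2. Cross terms cancel within pairs, so
$$\Gamma_m\succeq\eta^2\sum_{i\le r-q}e_ie_i^T+\frac2K\sum_j\Delta_{j(m)}\Delta_{j(m)}^T.\tag{S1}$$

**The core.** Take $q=0$. Let each $\Delta_j$ have entries $\pm\gamma r^{-M/2}$ on $\{1,\dots,r\}^M$ and zeros elsewhere. Choose the signs from a binary code of length $Jr^M$. These configurations belong to $\Theta(r,s,\eta)$ by (S1), with $D_m=(e_1,\dots,e_r)$. Here $\epsilon=\gamma$ and $\rho=1$. For every $\eta$, Lemma S2 gives a lower bound of order
$$1\wedge\sqrt{Kr^M/n}.\tag{S2}$$

**Common loadings.** Take $1\le q<r$. For $(v_{r-q+1},\dots,v_r)\in\mathcal U_q$, set
$$\Delta_1=\cdots=\Delta_J=\sum_{i=r-q+1}^r(2\eta e_i+\gamma v_i)\circ e_i^{\circ(M-1)}.$$
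The mode-1 fibres of the means lie in the span of $e_1,\dots,e_{r-q}$ and the $q$ vectors $2\eta e_i+\gamma v_i$. This space is $s$-sparse and has dimension at most $r$. The other modes use only $e_1,\dots,e_r$, so (A3) holds.

The Gram matrix of those $q$ vectors is at least $4\eta^2I_q$. Consequently, $\Delta_{1(m)}\Delta_{1(m)}^T$ has $q$ eigenvalues at least $4\eta^2$, and its range is orthogonal to $e_1,\dots,e_{r-q}$. Since $2J/K\ge1/2$, (S1) gives (A4).

Now $\epsilon^2=4q\eta^2+\gamma^2$. If $r\eta^2\le\kappa$, then $\rho$ is bounded, and Lemma S2 gives the order
$$\frac{\gamma^2}{\epsilon}\gtrsim\min\Big\{1,\ \sqrt{\frac{s(q+L)}n},\ \frac{s(q+L)}{n\sqrt q\,\eta}\Big\}.$$
The choice $q=r-1$ gives $1\wedge\sqrt r\,\omega(s/n)$, and $q=1$ gives $1\wedge\omega(sL/n)$. Together with (S2), this proves Theorem 1. $\square$

**Heterogeneous loadings.** Take $q=0$ and a code of length $J$ over the alphabet $\mathcal U_r$. If its $j$th letter is $(v_{j1},\dots,v_{jr})$, set $\Delta_j=\gamma\sum_{i\le r}v_{ji}\circ e_i^{\circ(M-1)}$. Pair $j$ then has means
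$$\sum_{i\le r}(Hjr^{-1/2}e_i\pm\gamma v_{ji})\circ e_i^{\circ(M-1)}.$$
Each has Tucker rank $(r,\dots,r)$ and $s$-sparse loadings, and (A4) follows from (S1). We have $\rho=1$, $\epsilon=\gamma$, $d^2\ge\gamma^2/32$ and $\log\ell\gtrsim Ks(r+L)$. Lemma S2 and (S2) prove the lower bound in Theorem 3.

For the upper bound, pooling the loading spaces of the classes shows that
$$\Theta_{\rm het}(r,s,\eta)\subset\Theta(Kr\wedge p,\ Ks\wedge p,\ 0).$$
Apply Theorem 2. For fixed $K$, the case $n<C_0K\log K$ is trivial. $\square$

### S2. The Cost of Dimension Reduction and Proof of Theorem 4

Call a fold *regular* if $n_k\ge N\pi_k/2$ for all $k$. By Chernoff's bound and $n\ge C_0K\log K$, a fold fails to be regular with probability at most $Ke^{-N/(8\kappa K)}\lesssim\sqrt{K/n}$. Since $\mathcal E_\theta\le1$, we may restrict all expectations to regular folds.

Fix $\widehat\Sigma_m$ and $\widehat D_m$ as in Theorem 4. Define
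$$\Xi_m=\widehat D_m^T\Sigma_m\widehat D_m,\qquad A_m=\Xi_m^{-1/2}\widehat D_m^T\Sigma_mD_m,\qquad\Lambda_m=I_r-A_m^TA_m.$$
Then $\|A_m\|\le1$. The eigenvalues of $\Lambda_m$ are the squared sines of the principal angles between the true and estimated spaces, in the $\Sigma_m$ inner product.

**Lemma S3.** *Let $\Lambda'_m$ be any $r\times r$ matrices. Suppose that $\|\widehat\Sigma_m-\Sigma_m\|\le\delta$ and $\|\Lambda_m'-\Lambda_m\|\le\delta$ for all $m$. Averaging over the third fold,*
$$E\,\mathcal E_\theta(\widehat C)\lesssim\sqrt{Kr^M/n}+r^{M/2}\delta+\sum_m\|\Lambda_m'\Omega_m^{1/2}\|_F.$$

*Proof.* We may assume that $r^{M/2}\delta$ is below a small constant. For $v=(v_1,\dots,v_K)$, let $\mathcal R(v)$ be the Bayes error for classes $N(v_k,I_{r^M})$ with priors $\pi_k$. Write $Qv=(Qv_1,\dots,Qv_K)$. We use three facts.

1. $|\mathcal R(v)-\mathcal R(v')|\le(\sum_k\pi_k\|v_k-v_k'\|^2)^{1/2}$, by Pinsker's inequality.
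2. If $\|Q\|\le1$, then $\mathcal R(v)\le\mathcal R(Qv)$. An observation from the second model is obtained by applying $Q$ and adding independent $N(0,I-QQ^T)$ noise.
3. If $\|Q-I\|\le1/4$, then $|\mathcal R(Qv)-\mathcal R(v)|\lesssim r^{M/2}\|Q-I\|$. The classes $N(Qv_k,QQ^T)$ have Bayes error $\mathcal R(v)$, and replacing their covariance by $I$ costs $O(\|QQ^T-I\|_F)$ in total variation.

Let $g_k=\mathrm{vec}(\mathcal G_k)$, $A=\otimes_mA_m$ and $\Xi=\otimes_m\Xi_m=I+O(\delta)$. The original Bayes error is $\mathcal R(g)$. In class $k$, the feature $\xi(X)$ has law $N(\nu_k,\Xi)$ with $\nu_k=\xi(\bar\mu)+\Xi^{1/2}Ag_k$. The Bayes error based on $\xi$ is therefore $\mathcal R(Ag)$.

Rule (4.2) is optimal for the fitted law of $(Y,\xi)$. Its error thus exceeds $\mathcal R(Ag)$ by at most twice the total variation distance between the fitted and true laws. That distance is at most a constant times
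$$\|\widehat\pi-\pi\|_1+\|\Xi-I\|_F+\Big(\sum_k\pi_k\|\widehat\nu_k-\nu_k\|^2\Big)^{1/2}.$$
We have $E\|\widehat\pi-\pi\|_1\le\sqrt{K/N}$ and, given the labels, $E\|\widehat\nu_k-\nu_k\|^2=\mathrm{tr}(\Xi)/n_k$. The expected distance is $O(\sqrt{Kr^M/n}+r^{M/2}\delta)$.

It remains to compare $\mathcal R(Ag)$ with $\mathcal R(g)$. Put $Q_m=I+\Lambda'_m-\Lambda_m$ and $Q=\otimes_mQ_m=I+O(\delta)$. Then $A^TA=\otimes_m(Q_m-\Lambda_m')$. Replacing one factor at a time gives
$$\Big(\sum_k\pi_k\|(A^TA-Q)g_k\|^2\Big)^{1/2}\le2^{M-1}\sum_m\|\Lambda_m'\Omega_m^{1/2}\|_F.$$
Use fact 2 to pass from $Ag$ to $A^TAg$, fact 1 to pass to $Qg$, and fact 3 to pass to $g$. $\square$

*Proof of Theorem 4.* Let $P$ project onto the column space of $\Sigma_m^{1/2}\widehat D_m$, and put $x=\sum_{k\ge2}\pi_k\|\widehat B_k-B_k\|_F^2$. Then $\Lambda_m=D_m^T\Sigma_m^{1/2}(I-P)\Sigma_m^{1/2}D_m$. Since $\sum_k\pi_k\mathcal G_k=0$,
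$$\begin{aligned}\mathrm{tr}(\Lambda_m\Omega_m)&\le\sum_k\pi_k\|(I-P)\Sigma_m^{1/2}D_m(\mathcal G_k-\mathcal G_1)_{(m)}\|_F^2\\&=\sum_{k\ge2}\pi_k\big\|[\![B_k-\widehat B_k;\Sigma_1^{1/2},\dots,\Sigma_M^{1/2}]\!]\times_m(I-P)\big\|_F^2\le\kappa^Mx.\end{aligned}$$
By (3.1), $\|\Lambda_m\|\lesssim1\wedge(x/\eta^2)$. Hence $\|\Lambda_m\Omega_m^{1/2}\|_F^2\le\|\Lambda_m\|\,\mathrm{tr}(\Lambda_m\Omega_m)\lesssim\omega^2(x)$. Apply Lemma S3 with $\Lambda_m'=\Lambda_m$. $\square$

### S3. Proof of Theorem 2

We first analyse one pass, conditionally on its pilot and on the labels of its regular fold. Let $T$ be the conditional mean of $\widehat T$. Its slices are $\sqrt{n_k}(\mu_k-\tilde\mu)$, where $\tilde\mu=\sum_kn_k\mu_k/N$. A second moment matrix is smallest when centred at the mean, so
$$T_{(m)}T_{(m)}^T\succeq(N/2)\Gamma_m.\tag{S3}$$
Define
$$\zeta=1+\|\widehat T-T\|_{\mathcal V}+\sqrt n\max_m\|S_m-F(\Sigma_m)\|.$$

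**Lemma S4.** *Uniformly in the pilot and the regular labels, $E\zeta^2\lesssim1$. The fitted tensor $T'$ and covariances in (4.1) satisfy*
$$\|T'-T\|_{\mathcal V}\le2\zeta,\qquad\delta:=\max_m\|\widehat\Sigma_m-\Sigma_m\|\lesssim\zeta/\sqrt n.$$

*Proof.* The tensor $\widehat T-T$ is centred Gaussian with covariance at most $\kappa^MI$. Fix $l$, the modes that use sparse subspaces, and their supports of size $2s\wedge p$. Without changing the norm, each sparse projection can be replaced by an $l\times p$ matrix of spectral norm at most one, supported on the chosen columns. These matrices have a $1/(2M)$-net of size at most $(1+4M)^{2sl}$. By multilinearity, the supremum over them is at most twice the maximum over the nets.

Including the choices of modes and supports, there are at most $\exp\{C(sl+sL)\}$ net points. Each gives a Gaussian vector in a space of dimension at most $Kr^M$. Its norm exceeds $\kappa^{M/2}(\sqrt{Kr^M}+\sqrt{2t})$ with probability at most $e^{-t}$. A union bound, also over the $r+1\le e^s$ values of $l$, gives
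$$\Pr\{\|\widehat T-T\|_{\mathcal V}>C\sqrt{1+t}\}\le e^{-t}.$$

For a unit vector $v$, $v^TS_mv$ is a weighted sum of $(N-K)p^{M-1}$ independent $\chi^2_1$ variables, with weights $O\{1/(np^{M-1})\}$. Bernstein's inequality and a $1/4$-net of the sphere give, with probability at least $1-2e^{-t}$,
$$\|S_m-F(\Sigma_m)\|\lesssim\sqrt{\frac{p+t}{np^{M-1}}}+\frac{p+t}{np^{M-1}}\lesssim\frac{1+t}{\sqrt n}.$$
This proves the moment bound.

The tensor $T$ and the true covariances are feasible in (4.1), so the selected objective is at most $\zeta$. The remaining claims follow from the triangle inequality, because $F^{-1}(S)=\{\mathrm{tr}(S)/p\}^{1/M-1}S$ is Lipschitz on the image of the constraint set. $\square$

Fix a mode and suppress its index. Let $Z=D-\widehat D\widehat D^T\widehat\Sigma D$. Its column space is $2s$-sparse, and $Z^T\widehat\Sigma\widehat D=0$. Expanding the product gives
$$Z^T\widehat\Sigma Z=I-D^T\Sigma\widehat D\widehat D^T\Sigma D+O(\delta)=\Lambda+O(\delta).\tag{S4}$$
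Write $Z^T\widehat\Sigma Z=\sum_{j\le r}\alpha_j^2u_ju_j^T$ with orthonormal $u_j$ and $\alpha_j\ge0$. Define
$$w_j=Zu_j/\alpha_j,\qquad b_j=D^T\Sigma w_j,\qquad\beta_j=u_j^Tb_j,\qquad\tau_j=w_j^T\Gamma w_j=b_j^T\Omega b_j,$$
with $w_j=0$ if $\alpha_j=0$. The nonzero $w_j$ are $\widehat\Sigma$-orthonormal, and $D^T\widehat\Sigma w_j=\alpha_ju_j$. Therefore
$$(b_1,\dots,b_r)=(\alpha_1u_1,\dots,\alpha_ru_r)+O(\delta),\qquad\beta_j=\alpha_j+O(\delta).$$
It follows that $\Lambda'=\sum_j\beta_ju_jb_j^T$ equals $\Lambda+O(\delta)$. By (3.1), $\beta_j^2\le\|b_j\|^2\lesssim1\wedge(\tau_j/\eta^2)$. Consequently,
$$\|\Lambda'\Omega^{1/2}\|_F^2=\sum_j\beta_j^2\tau_j\lesssim\sum_j\omega^2(\tau_j).\tag{S5}$$

To control the $\tau_j$, we count the directions that a pilot misses. Say that $\mathcal V$ has *defect at most $l_0$* if, for every $m$, some $s$-sparse subspace $\mathcal W_m$ of dimension at most $l_0$ satisfies
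$$\|P_{\mathcal V_m}y\|^2+\|P_{\mathcal W_m}y\|^2\ge\frac{\|y\|^2}{4\kappa^2}\quad\text{for all }y\in\mathrm{span}(\Sigma_mD_m).\tag{S6}$$

**Lemma S5.** *If the pilot has defect at most $l_0\le r$, then in every mode and for every $\mathcal I\subset\{1,\dots,r\}$,*
$$\sum_{j\in\mathcal I}\tau_j\lesssim\zeta^2(s|\mathcal I|+sl_0+h)/n.$$

*Proof.* By symmetry, consider mode 1. The space $\mathcal W=\mathrm{span}(w_j:j\in\mathcal I)$ is $2s$-sparse and orthogonal to the columns of $\widehat\Sigma_1\widehat D_1$. Hence $T'\times_1P_{\mathcal W}=0$. For each choice $Q_m\in\{P_{\mathcal V_m},P_{\mathcal W_m}\}$, $m\ge2$, Lemma S4 gives
$$\|[\![T;P_{\mathcal W},Q_2,\dots,Q_M,I_K]\!]\|_F^2\le4\zeta^2(s|\mathcal I|+sl_0+h).$$
Sum over the $2^{M-1}$ choices. The sum is the quadratic form of $\otimes_{m\ge2}(P_{\mathcal V_m}+P_{\mathcal W_m})$ at $T\times_1P_{\mathcal W}$. For $m\ge2$, the mode-$m$ fibres of this tensor lie in $\mathrm{span}(\Sigma_mD_m)$. By (S6), the sum is at least $(4\kappa^2)^{1-M}\|T\times_1P_{\mathcal W}\|_F^2$.

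Finally, $\sum_{j\in\mathcal I}w_jw_j^T\preceq\kappa P_{\mathcal W}$, so (S3) yields $\|T\times_1P_{\mathcal W}\|_F^2\ge\{N/(2\kappa)\}\sum_{j\in\mathcal I}\tau_j$. $\square$

We now apply Lemma S5 twice. Let $\zeta_1$ and $\zeta_2$ be the values of $\zeta$ in the two passes.

**First pass.** The zero pilot has defect at most $r$. Indeed, for $y=\Sigma Dx$ and $\mathcal W=\mathrm{span}(D)$,
$$\kappa\|P_{\mathcal W}y\|^2\ge\|D^Ty\|^2=\|x\|^2\ge\|y\|^2/\kappa.$$
Thus $\sum_j\tau_j\lesssim\zeta_1^2(sr+h)/n$. By Lemma S4, after discarding an event of probability $O(1/n)$, we may assume that $\delta$ is below a small constant.

Let $\mathcal I_0=\{j:\alpha_j^2>1/2\}$ and $\mathcal W_0=\mathrm{span}(Du_j:j\in\mathcal I_0)$. For $y=\Sigma Dx$, (S4) gives
$$\begin{aligned}\kappa\big(\|P_{\mathrm{span}(\widehat D)}y\|^2+\|P_{\mathcal W_0}y\|^2\big)&\ge\sum_j(1-\alpha_j^2)(u_j^Tx)^2+\sum_{j\in\mathcal I_0}(u_j^Tx)^2-C\delta\|x\|^2\\&\ge\|x\|^2/4.\end{aligned}$$
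So the new pilot has defect at most $l_0$, the largest value of $|\mathcal I_0|$ over the modes. Each $j\in\mathcal I_0$ has $\beta_j\ge1/2$, and hence $\tau_j\ge\eta^2/(4\kappa)$. Therefore
$$\frac{sl_0}n\lesssim\frac sn\min\Big\{r,\ \frac{\zeta_1^2(sr+h)}{n\eta^2}\Big\}\le\zeta_1^2x_0,\qquad x_0:=r\,\omega^2(s/n)+h/n.\tag{S7}$$
For the last inequality, use the first entry of the minimum when $n\eta^2\le s$, and the second otherwise.

**Second pass.** Let $\tau_j$ now refer to the second pass. By Lemma S5 and (S7), with $\chi=C\zeta_1^2\zeta_2^2\ge1$,
$$\sum_{j\in\mathcal I}\tau_j\le\chi\,(s|\mathcal I|/n+x_0)\quad\text{for every }\mathcal I.$$
Choose $\mathcal I=\{j:\tau_j>2\chi s/n\}$. The first term on the right is then at most half the left side, so $\sum_{j\in\mathcal I}\tau_j\le2\chi x_0$.

The function $\omega^2$ is superadditive, because $\omega^2(x)/x$ is nondecreasing. Also, $\omega$ is nondecreasing and $\omega(tx)\le t\omega(x)$ for $t\ge1$. Treating $\mathcal I$ and its complement separately gives
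$$\Big\{\sum_j\omega^2(\tau_j)\Big\}^{1/2}\le2\chi\{\sqrt r\,\omega(s/n)+\omega(x_0)\}.$$
The quantity $x_0$ is the sum of $r\omega^2(s/n)$, $sL/n$ and $Kr^M/n$. Applying $\omega(x)\le\sqrt x$ to the first and last of these,
$$\omega(x_0)\le3\big\{\sqrt r\,\omega(s/n)+\omega(sL/n)+\sqrt{Kr^M/n}\big\}.$$
Insert these bounds and (S5) into Lemma S3, with $\delta=C\zeta_2/\sqrt n$. The second fold is independent of its pilot, so Lemma S4 gives $E(\zeta_1^2\zeta_2^2)\lesssim1$. Taking expectations and using $\mathcal E_\theta\le1$ proves Theorem 2. $\square$

## References

Abramovich, F., V. Grinshtein, and T. Levy (2021). Multiclass classification by sparse multinomial logistic regression. *IEEE Transactions on Information Theory* 67, 4637–4646.

Azizyan, M., A. Singh, and L. Wasserman (2013). Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation. *Advances in Neural Information Processing Systems* 26.

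Bing, X., B. Li, and M. Wegkamp (2024). A new regression lens on multi-class classification. arXiv:2402.14260, version of April 2026.

Bing, X. and M. Wegkamp (2023). Optimal discriminant analysis in high-dimensional latent factor models. *The Annals of Statistics* 51, 1232–1257.

Cai, T. T. and L. Zhang (2019). High dimensional linear discriminant analysis: Optimality, adaptive algorithm and missing data. *Journal of the Royal Statistical Society, Series B* 81, 675–705.

Chen, E., Y. Han, and J. Li (2024a). High-dimensional tensor discriminant analysis with incomplete tensors. arXiv:2410.14783.

Chen, E., Y. Han, and J. Li (2024b). High-dimensional tensor classification with CP low-rank discriminant structure. arXiv:2409.14397.

De Lathauwer, L., B. De Moor, and J. Vandewalle (2000). On the best rank-1 and rank-$(R_1,\dots,R_N)$ approximation of higher-order tensors. *SIAM Journal on Matrix Analysis and Applications* 21, 1324–1342.

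Kolda, T. G. and B. W. Bader (2009). Tensor decompositions and applications. *SIAM Review* 51, 455–500.

Li, J., Q. Mai, and X. Zhang. The Tucker low-rank classification model for tensor data. *Statistica Sinica*, doi:10.5705/ss.202022.0007.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *The Annals of Statistics* 13, 768–774.

Zhang, A. and R. Han (2019). Optimal sparse singular value decomposition for high-dimensional high-order data. *Journal of the American Statistical Association* 114, 1708–1725.

Zhang, A. and D. Xia (2018). Tensor SVD: Statistical and computational limits. *IEEE Transactions on Information Theory* 64, 7311–7338.
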